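# Graph-Based Semi-Supervised Learning: A Counterexample to the CSX Bound and a Short Proof of a Corrected One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sheshadri et al. [2021] state an accuracy guarantee for the Class Sensitive Expander (CSX), an algorithm for graph-based semi-supervised learning (G-SSL), on graphs drawn from a latent model. We show that this guarantee, their Theorem 1, is false, so it has no proof at full strength. Its hypothesis holds on instances where no algorithm attains the promised accuracy. We then prove a corrected bound for the same estimator and model, using one identity and one application of Hoeffding's inequality. On block models with label probability between $\ln(2n)/n$ and $(6\ln n/n)^{1/4}$, it gives the original statement with its original constants, and even exact recovery. Both ends of this range are optimal up to constant factors. For general latent models it gives a guarantee in terms of average homophily, with an asymptotically sharp homophily threshold.

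## 1 INTRODUCTION

A G-SSL algorithm receives a graph in which some nodes are labelled and predicts the remaining labels. The behaviour of Label Propagation (LP) on partially labelled block models was studied by Yamaguchi and Hayashi [2017] and Saha et al. [2020]. Sheshadri et al. [2021] moved to the much larger class of latent models of Ke and Honorio [2019]. They introduced CSX, which contains LP and Expander as special cases. Their main theorem asserts that CSX is accurate whenever a weighted sum of average homophily and label quantity is at least of order $\sqrt{\ln n/n}$.

Two known phenomena cast doubt on such a statement. Saad and Nosratinia [2018] show that revealing a fixed fraction of the labels does not move the exact recovery threshold in block models of logarithmic degree. Gao et al. [2020] point out that Gaussian latent models have a Bayes error that remains even when the latent positions are observed. We turn each phenomenon into an explicit counterexample to the CSX theorem. We know of no earlier correction of it.

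Our aim was a simpler proof of that theorem. Since it is false (Theorem 1 and Corollary 1), our positive results necessarily have different hypotheses. Theorem 2 is a replacement valid throughout the model. Corollary 2 recovers the original statement on block models in the stated label range, and Corollary 3 treats arbitrary latent distributions. Section 5 discusses the consequences for *GLM-safety*, and Section 6 shows in what sense the corollaries are tight.

## 2 GRAPH-BASED SEMI-SUPERVISED LEARNING

We recall the estimator and rewrite its objective in terms of the misclassified nodes.

**G-SSL setting.** Let $n\ge2$ be even. Let $A$ be the adjacency matrix of a simple graph on $[n]$, and let $L$ be its Laplacian. A *labelling* is an $n\times2$ matrix $Y$ with $n/2$ rows equal to $e_1$ and $n/2$ rows equal to $e_2$. The true labelling is $Y^*$. Put $\sigma_i=1$ if $Y_i^*=e_1$, and $\sigma_i=-1$ otherwise.

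Labels are revealed on a set $\mathcal L$ of size $n_l$. Thus $Y_i'=Y_i^*$ for $i\in\mathcal L$, and $Y_i'=\mathbf 0$ elsewhere. We write $m(Y)$ for the number of nodes with $Y_i\ne Y_i^*$, so the 0-1 loss is $m(Y)/n$.

**Optimization objective.** Set $W_{ij}=\sigma_i\sigma_j$ for distinct $i,j\in\mathcal L$, and $W_{ij}=0$ otherwise. The discrete CSX estimator $\hat Y$ minimises, over all labellings,

$$
Q(Y)=\sum_{i\in\mathcal L}\|Y_i-Y_i'\|^2+\gamma_1\operatorname{Tr}(Y^TLY)+\gamma_2\sum_{i=1}^n\|Y_i-\lambda u\|^2-\gamma_3\operatorname{Tr}(Y^TWY). \tag{1}
$$

Here $\lambda u$ is a fixed prior vector common to all nodes, $\gamma_1>0$ and $\gamma_3\ge0$. The last term is the link penalty. LP and Expander have $\gamma_3=0$.

**The cost of a set of mistakes.** Let $M=\{i:Y_i\ne Y_i^*\}$. Both $Y$ and $Y^*$ have classes of size $n/2$, so $M$ contains equally many nodes of each true class. We call such sets *balanced*. Define

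$$
G(M)=\sum_{i\in M,\ j\notin M}\sigma_i\sigma_jA_{ij}.
$$

Then

$$
\tfrac12\big(Q(Y)-Q(Y^*)\big)=\gamma_1G(M)+\gamma_3|\mathcal L\cap M|\,|\mathcal L\setminus M|+|\mathcal L\cap M|. \tag{2}
$$

To see this, note that passing from $Y^*$ to $Y$ changes whether two nodes share a label precisely when exactly one of them lies in $M$. Each such pair changes $\operatorname{Tr}(Y^TLY)$ by $2\sigma_i\sigma_jA_{ij}$. If both nodes are labelled, it also lowers $\operatorname{Tr}(Y^TWY)$ by $2$. Each labelled mistake adds $2$ to the squared loss, and the prior term is the same for all labellings.

## 3 PARTIALLY LABELED GRAPH LATENT MODEL (PL-GLM)

**Definition 1** (PL-GLM [Sheshadri et al., 2021]). *Fix a labelling $Y^*$, distributions $P_{e_1},P_{e_2}$ on a space $\mathcal X$, a symmetric function $f:\mathcal X^2\to[0,1]$, and $\epsilon_l\in[0,1]$.*

1. ***Latent vectors.*** *The entries of $X=(x_1,\dots,x_n)$ are independent, with $x_i\sim P_{Y_i^*}$.*
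2. ***Edges.*** *Given $X$, the $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $f(x_i,x_j)$.*
3. ***Labels.*** *Each node belongs to $\mathcal L$ with probability $\epsilon_l$, independently of everything else.*

Let $p$ be the average of $E f(x_i,x_j)$ over pairs within a class, and $q$ the average over pairs across classes. The model is a *block model* if, almost surely, $f(x_i,x_j)=p$ within classes and $f(x_i,x_j)=q$ across them.

## 4 GENERALIZATION BOUNDS

The statement under examination is the following.

**Claim** ([Sheshadri et al., 2021, Theorem 1]). *Let $\gamma_1,\gamma_3>0$, and let $s$ be an integer with $0\le s<n/2$. Put*

$$
\Gamma=\gamma_1(p-q)+\gamma_3\epsilon_l^2+\frac{\epsilon_l}{n},\qquad
c=\gamma_1\Big(\frac{\gamma_1}2+\frac13\Big)+\gamma_3\Big(\frac{\gamma_3}2+\frac{\epsilon_l^2}3\Big)+\frac{\epsilon_l}3+\frac18 .
$$

*If*

$$
\Gamma>0\quad\text{and}\quad\Gamma^2\ge48c\Big(1-\frac sn\Big)\frac{\ln n}{n}, \tag{3}
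$$

*then $P(m(\hat Y)>s)<1/n$ under PL-GLM.*

### 4.1 THE CLAIM IS FALSE

We use a lower bound that holds for all estimators. The refutation therefore does not depend on how (1) is normalised or on how the algorithm breaks ties.

**Theorem 1.** *Suppose that $P_{e_1}\ge\omega\nu$ and $P_{e_2}\ge\omega\nu$ for some probability measure $\nu$ and some $\omega\in[0,1]$. For every integer $s\ge0$ and every possibly randomised estimator $\hat Y$ based on $(A,Y')$, there is a true labelling $Y^*$ for which*

$$
P\big(m(\hat Y)>s\big)\ \ge\ \tfrac12\,P\big(\operatorname{Bin}(n/2,\ \omega(1-\epsilon_l))>s\big)^2 .
$$

*Proof.* It suffices to prove the bound for a uniformly random $Y^*$. Write $P_{e_k}=\omega\nu+(1-\omega)\nu_k$, and generate each latent vector by first choosing a component of this mixture. Let $B$ be the set of unlabelled nodes that choose the component $\nu$. Then $B$ is independent of $Y^*$. The numbers $h_1,h_2$ of its nodes in the two classes are independent $\operatorname{Bin}(n/2,\omega(1-\epsilon_l))$ variables.

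Given $B$ and the true labels outside $B$, the law of $(A,Y')$ does not depend on the labels inside $B$. Condition on $B$, on the labels outside $B$, and on $\hat Y$. The labels inside $B$ are then a uniform arrangement of $h_1$ copies of $e_1$ and $h_2$ copies of $e_2$.

If $h_1,h_2>s$, choose $s+1$ nodes of $B$ uniformly from each class and flip their labels. By symmetry, the resulting labelling has the same conditional law as $Y^*$. The two labellings differ at $2s+2$ nodes, so at least one differs from $\hat Y$ at more than $s$ nodes. Hence the conditional failure probability is at least $1/2$ whenever $h_1,h_2>s$. □

For CSX with uniform tie-breaking, the bound holds for every $Y^*$, by symmetry under permutations of the nodes.

**Corollary 1.** *The Claim is false, even for block models. It is also false for latent models with $p-q=1/4$, for every $\epsilon_l\le1/2$.*

*Proof.* Take $\gamma_1=\gamma_3=1$, $s=0$, $\epsilon_l\le1/2$ and any even $n\ge20000$. Then $48c\le82$ and $82\ln n/n<1/16$, so (3) holds whenever $\Gamma\ge1/4$. This is the case in both of the following models.

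- **(a) No homophily.** Let $\mathcal X$ be a single point, $f=1/2$ and $\epsilon_l=1/2$. This is a block model with $p=q$, and $\Gamma\ge\epsilon_l^2=1/4$. Take $\omega=1$.
- **(b) Overlapping classes.** Let $\mathcal X=\{1,2\}$, $P_{e_1}=(\frac34,\frac14)$, $P_{e_2}=(\frac14,\frac34)$ and $f(x,x')=\mathbf 1\{x=x'\}$. Then $p=5/8$ and $q=3/8$. Take $\omega=1/2$ and $\nu$ uniform.

In both models $\omega(1-\epsilon_l)\ge1/4$. Theorem 1 gives a failure probability of at least $\frac12(1-(3/4)^{n/2})^2>0.49$, whereas the Claim promises less than $1/n$. □

In (a), the Claim promises to recover about $n/2$ hidden labels exactly from a graph that is independent of them. The failure extends beyond exact recovery. With $s=\lfloor n/10\rfloor$, both models still satisfy (3), and the failure probability is at least $1/2-o(1)$. Model (b) also works for $\gamma_3=0$, so it refutes the bounds stated for LP and Expander.

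### 4.2 A CORRECTED BOUND

We use the following classical inequality. Suppose that $Z$ is a function of $N$ independent variables, and that changing any one of them changes $Z$ by at most $d$. Then for $t>0$,

$$
P(Z-EZ\ge t)\le e^{-2t^2/(Nd^2)},\qquad P(Z-EZ\le-t)\le e^{-2t^2/(Nd^2)}. \tag{4}
$$

This is due to Hoeffding [1963] for sums, which is all that Theorem 2 needs. For the general case see McDiarmid [1989].

Put $\tau=\sqrt{6\ln n/n}$ and $t_+=\max(t,0)$. For fixed levels $a$ and $b$, define

$$
R=\sum_{i<j:\ \sigma_i=\sigma_j}\big(a-f(x_i,x_j)\big)_+\ +\sum_{i<j:\ \sigma_i\ne\sigma_j}\big(f(x_i,x_j)-b\big)_+ .
$$

This is the total amount by which edge probabilities fall below $a$ within classes or exceed $b$ across them.

**Theorem 2.** *Consider any PL-GLM, any $\gamma_1>0$ and $\gamma_3\ge0$, and any integer $0\le s<n/2$. If $a-b\ge\tau$, then the probability that some minimiser of $Q$ makes more than $s$ mistakes is at most*

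$$
\frac1{4n-1}+P\big(2R>(a-b-\tau)\,s(n-s)\big)+P(n_l\le2s). \tag{5}
$$

*Proof.* Condition on $X$. For a balanced set $M\ne\emptyset,[n]$, the sum $G(M)$ has $N=|M|(n-|M|)$ independent terms, each lying in an interval of length one. Exactly half of them come from pairs within a class, so the conditional mean is at least $(a-b)N/2-R$. By (4), the inequality

$$
G(M)>(a-b-\tau)N/2-R \tag{6}
$$

fails with probability at most $e^{-\tau^2N/2}$.

Complementing $M$ does not change (6), so it suffices to consider $|M|=2k\le n/2$. There are at most $(n/2)^{2k}$ balanced sets of this size, and each has $N\ge kn$. Thus (6) holds for all balanced $M\ne\emptyset,[n]$, except with probability at most

$$
\sum_{k\ge1}(n/2)^{2k}n^{-3k}=\frac1{4n-1}.
$$

Suppose that it does, and that neither event in (5) occurs. Let $M$ be the mistake set of a minimiser. Exchanging the two columns of the minimiser complements $M$ and changes only the last term of (2). Optimality therefore gives $|\mathcal L\setminus M|\ge n_l/2>s$, so $|M|<n-s$.

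If also $|M|>s$, then $N\ge s(n-s)$, and (6) gives $G(M)>0$. By (2), the minimiser would then cost more than $Y^*$, a contradiction. □

**Corollary 2** (The Claim on block models). *Suppose that, almost surely, $f(x_i,x_j)\ge a$ within classes and $f(x_i,x_j)\le b$ across them. If $a-b\ge\tau$ and $\epsilon_l\ge\ln(2n)/n$, then $Y^*$ is the unique minimiser of $Q$ with probability greater than $1-1/n$.*

*In particular, the Claim holds as stated, with the stronger conclusion of exact recovery, on every block model with*

$$
\frac{\ln(2n)}n\le\epsilon_l\le\Big(\frac{6\ln n}{n}\Big)^{1/4}. \tag{7}
$$

*Proof.* Here $R=0$. With $s=0$, the bound (5) equals $\frac1{4n-1}+(1-\epsilon_l)^n\le\frac1{4n-1}+\frac1{2n}<\frac1n$.

For the second assertion, assume (3). We have $s\le n/2-1$ and $2c\ge\gamma_1^2+\gamma_3^2+\frac14$. Hence (3) and the Cauchy–Schwarz inequality give

$$
2\tau^2+\frac{24\ln n}{n^2}\ \le\ \frac{\Gamma^2}{2c}\ \le\ (p-q)_+^2+\epsilon_l^4+\frac4{n^2}.
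$$

Since $\epsilon_l^4\le\tau^2$, it follows that $p-q\ge\tau$. Apply the first assertion with $a=p$ and $b=q$. □

When $\gamma_3=0$, the term $\epsilon_l^4$ can be dropped from the last display. So for LP and Expander the upper limit in (7) is not needed.

**Corollary 3** (General latent models). *Let $\alpha=s/n<1/2$. In any PL-GLM with*

$$
p-q\ge1-2\alpha(1-\alpha)+3\tau\qquad\text{and}\qquad\epsilon_l\ge2\alpha+\tau/2,
$$

*we have $P(m(\hat Y)>s)<1/n$.*

*Proof.* The first condition forces $\tau\le1/6$, so we may take $a=1$ and $b=0$. Then $ER\le(1-p+q)n^2/4$, and changing one $x_i$ changes $R$ by at most $n$. Apply (4) with $t=\tau n^2/2$. Except with probability at most $n^{-3}$,

$$
\frac{2R}{n^2}\le\frac{1-p+q}2+\tau\le\alpha(1-\alpha)-\frac\tau2\le(1-\tau)\alpha(1-\alpha).
$$

Also by (4), $P(n_l\le2s)\le e^{-\tau^2n/2}=n^{-3}$. So (5) is at most $\frac1{4n-1}+2n^{-3}<\frac1n$. □

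**Novelty.** The contributions are the refutation, the corrected statements and their limits. The techniques are classical.

Theorem 1 is a two-point argument in the style of Le Cam [Yu, 1997]. A union bound over competing cuts is standard for planted bisections [Dyer and Frieze, 1989, Chen and Xu, 2014, Abbe et al., 2016], and Sheshadri et al. [2021] also organise it by the number of mistakes. One-sided bounds on edge probabilities, with a budget for violations, follow the semirandom and outlier models of Feige and Kilian [2001] and Makarychev et al. [2016].

The proof of Theorem 2 is short for two reasons. The label terms in (2) are nonnegative and need no concentration estimate. Conditioning on $X$ removes any need for special inequalities for latent variables.

**Takeaways.** Two steps in the published proof sketch cannot hold as described. We have not seen its supplementary material, and Corollary 1 does not depend on it.

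- **Revealed labels.** For fixed $M$, the link term in (2) has mean $\gamma_3\epsilon_l^2N$. But for $|M|=2$ it vanishes with probability at least $(1-\epsilon_l)^2$. It therefore cannot be replaced by its mean in the union bound.
- **Homophily.** Given $X$, the sum $G(M)$ concentrates around its conditional mean, which can be far from $(p-q)N/2$. The sketch invokes the latent conditional independence inequalities of Ke and Honorio [2019]. In the version cited below, their Bernstein inequality (Corollary 2 there) requires conditional mean zero, which $A_{ij}-EA_{ij}$ need not have. Their Hoeffding inequality (Corollary 1 there) centres at unconditional means, and it fails for many copies of one latent fair coin.

## 5 GLM-SAFETY

Sheshadri et al. [2021] call one algorithm *GLM-safer* than another if it achieves a given accuracy, with probability above $1-1/n$, for all parameters $(p,q)$ at which the other does. Their Theorem 2, that CSX is GLM-safer than LP and Expander, reads these parameter regions from (3). Corollary 1 invalidates that derivation. For exact recovery, however, a comparison holds on every individual input.

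**Proposition 1.** *If $Y^*$ is the unique minimiser of $Q$ for $\gamma_3=0$, then it is the unique minimiser for every $\gamma_3\ge0$, with the other weights unchanged.*

*Proof.* The right-hand side of (2) is nondecreasing in $\gamma_3$. □

**Discussion.** If ties count as failures, CSX is therefore at least as safe as LP and Expander at $s=0$. We make no claim about strict improvement or about the comparison for $s>0$.

## 6 TIGHTNESS ON SYNTHETIC GRAPHS

Model (b) shows that the block model assumption cannot simply be deleted from Corollary 2. We now examine the label range (7) and the homophily threshold of Corollary 3.

**Too few labels.** Take the block model with $p=1$, $q=0$ and fixed weights. It satisfies (3) for large $n$. When no label is revealed, $Y^*$ cannot be distinguished from the labelling with its columns exchanged. For one of the two, the failure probability is therefore at least $\frac12(1-\epsilon_l)^n$. This exceeds $1/n$ for large $n$ if $\epsilon_l=K\ln n/n$ with a constant $K<1$.

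**Too many labels.** Take the graph of model (a), with $\epsilon_l^4=K\ln n/n$ for a constant $K>12$. Choose $0<\alpha<1/2$ with $24(1-\alpha)<K$. Put $s=\lceil\alpha n\rceil$ and $\gamma_1=1$. Then $c\le\gamma_3^2/2+\gamma_3/3+2$ and $\Gamma^2\ge K\gamma_3^2\ln n/n$, so (3) holds for a large enough constant $\gamma_3$. As $\epsilon_l\to0$, Theorem 1 gives failure probability at least $1/2-o(1)$. Hence the $6$ in (7) cannot be replaced by any constant above $12$.

**Average homophily.** The threshold $1-2\alpha(1-\alpha)$ cannot be lowered in a guarantee that covers all positive weights.

**Proposition 2.** *Let $0<\alpha<1/2$ and $\delta<1-2\alpha(1-\alpha)$. There are weights $\gamma_1,\gamma_3>0$ and a latent model with $p-q>\delta$ such that, for any $\epsilon_l$, with probability tending to one every minimiser makes more than $\alpha n$ mistakes.*

*Proof.* Choose $\beta\in(\alpha,1/2)$ and $\eta\in(0,1)$ with $1-2(1+\eta)\beta(1-\beta)>\delta$. Let $x_i=(\sigma_i,z_i)$, where the marks $z_i$ are independent Bernoulli($\beta$) variables. Put $\kappa_{ij}=1$ if $z_i=z_j$, and $\kappa_{ij}=-\eta$ otherwise. Let $f(x_i,x_j)=(1+\sigma_i\sigma_j\kappa_{ij})/2$. Then $p-q=E\kappa_{ij}>\delta$.

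For balanced $M$ we have $2E[G(M)\mid X]=\sum_{i\in M,j\notin M}\kappa_{ij}$. By (4), every $G(M)$ is within $n^{3/2}$ of its conditional mean, except with probability at most $2^{n+1}e^{-8n}$. With probability tending to one, each class also has $\beta n/2+o(n)$ nodes with mark $1$. Assume both events, and set $\gamma_1=1$.

Each node has at most $(1-\beta)n+o(n)$ partners with the opposite mark. So by (2), every labelling with at most $\alpha n$ mistakes satisfies

$$
Q(Y)-Q(Y^*)\ge-\eta\alpha(1-\beta)n^2-o(n^2).
$$

Now let $M$ consist of the nodes with mark $1$, with $o(n)$ of them removed to make it balanced. The corresponding labelling satisfies

$$
Q(Y)-Q(Y^*)\le-\eta\beta(1-\beta)n^2+\gamma_3n^2/2+o(n^2).
$$

For $\gamma_3=\eta(\beta-\alpha)(1-\beta)$ and large $n$, this is strictly below the previous bound. □

We do not claim that the label condition in Corollary 3 is optimal.

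## 7 CONCLUSION

The published CSX bound fails for two separate reasons. Revealed labels cannot stand in for information about unlabelled nodes, and average homophily does not control individual nodes. Identity (2) and Hoeffding's inequality give a valid bound for the whole model, which contains the original statement on block models in the range (7). As in the original work, the positive results concern the discrete minimiser. Guarantees for the fixed-point iterations used in practice would need a separate argument.
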